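\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{proof}{\noindent {\it Proof:~}\ }{~\rule{1mm}{2mm}\medskip}
\newenvironment{proofof}[2]{\noindent {\it Proof of #1}~#2: \ }{~\rule{1mm}{2mm}\medskip}

\def\esp#1{{\rm E}\left[#1\right]}
\def\prob#1{{\rm P}\!\left(#1\right)}
\def\wt#1{{\rm wt}(#1)}
\newcommand{\F}{\mathbb F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\err}{err}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

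\title{Binary linear codes of fixed relative distance exceed\\
the Gilbert-Varshamov bound by a factor $n^{3/2-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $V(n,d)=\sum_{i=0}^d\binom ni$. The Gilbert-Varshamov bound provides
binary linear codes of length $n$ and minimum distance $d$ with at least
$2^n/V(n,d-1)$ words. Gaborit and Z\'emor gained a factor of order $n$ at rate
$1/2$ and for special lengths. Yuan and Zhu, and Saglam, recently obtained that
factor at every fixed relative distance. We prove that, for $d/n$ in any fixed
compact subinterval of $(0,1/2)$ and for every sufficiently large $n$, there is
a binary linear code of minimum distance at least $d$ and size at least
$$n^{3/2-o(1)}\frac{2^n}{V(n,d-1)}.$$
The codes are invariant under a Heisenberg group of order $n^{1-o(1)}$ which has
$n^{1/2+o(1)}$ orbits on the coordinates.
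\end{abstract}

\section{Introduction}
By the work of Gilbert \cite{gil} and Varshamov \cite{var}, there is a binary
linear code $C$ of length $n$ and minimum distance at least $d$ with
\begin{equation}\label{eq:GV}
|C|\geq \frac{2^n}{V(n,d-1)},\qquad V(n,d)=\sum_{i=0}^d\binom ni .
\end{equation}
Over certain larger alphabets algebraic geometry does exponentially better
\cite{tvz}. For binary codes with $d/n$ fixed, the known improvements multiply
\eqref{eq:GV} by a power of $n$. Jiang and Vardy \cite{jv} obtained a factor of
order $n$ with non-linear codes, and Vu and Wu \cite{vw} extended this to all
alphabets.

The first such result for linear codes is due to Gaborit and Z\'emor \cite{gz}.
They gained a factor of order $n$ at rate $1/2$, along a sparse sequence of
lengths, by counting the low-weight words of a random double circulant code orbit
by orbit. For general rates, Hao, Huang, Livshyts and Tikhomirov \cite{hhlt}
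gained a factor $\sqrt n$; see also \cite{yz1}. In 2026 Yuan and Zhu \cite{yz2}
and Saglam \cite{sag} reached the factor $n$ at every fixed relative distance.
They let a random code have $cn$ low-weight words, show that these are linearly
independent, and remove all of them with one extra parity check. Yuan and Zhu
\cite{yz3} then reached the same factor, for all large lengths, by the orbit method.
We know of no published result for linear codes that goes beyond the order $n$ at
fixed relative distance.

Here we obtain the factor $n^{3/2-o(1)}$ with binary {\bf linear} codes, for every
fixed relative distance in $(0,1/2)$ and all large lengths
(Theorem~\ref{th:main}). The idea is to make the gain from orbits and the gain from
the extra parity check multiply. They do not multiply when the group acts freely
on the coordinates, as it does for double circulant codes. We therefore use a
non-abelian group whose point stabilizers have order about $\sqrt n$ on a constant
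fraction of the coordinates.

\medskip

Section~\ref{sec:overview} states the result, defines the random codes, and treats
the generic codewords, which account for the gain. Section~\ref{sec:degenerate}
shows that all other codewords have large weight. After a preview,
section~\ref{sec:reducing} deduces this from two propositions on group codes, which
are proved in sections~\ref{sec:proof1} and~\ref{sec:proof2}.
Section~\ref{sec:comments} discusses the scope of the result.

\section{Overview of the method, the generic case}\label{sec:overview}
\setcounter{subsection}{-1}
\subsection{The known bound for linear codes and its improvement}\label{sec:GV}
Logarithms are in base $2$ and $h$ is the binary entropy function. Put $w=d-1$ and
call a word {\em light} if its weight is at most $w$. A random linear code of
dimension $k$ has on average about $2^kV(n,w)/2^n$ nonzero light words, and
\eqref{eq:GV} corresponds to this number being about $1$. The results just quoted
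allow it to be of order $n$.

\begin{theorem}[\cite{yz2,sag}]\label{th:known}
For $0<\delta<1/2$ there is $c>0$ such that, for all large $n$ and
$d-1=\lfloor\delta n\rfloor$, some binary linear code of length $n$ and minimum
distance at least $d$ has at least $cn2^n/V(n,d-1)$ words.
\end{theorem}

Our result is the following.

\begin{theorem}\label{th:main}
Let $0<\epsilon_0<1/4$. For every $n\geq n_0(\epsilon_0)$ and every integer $d$ with
$\epsilon_0n\leq d-1\leq(1/2-\epsilon_0)n$, there is a binary linear code $C$ of
length $n$ and minimum distance at least $d$ such that
$$|C|\geq g(n)\,\frac{2^n}{V(n,d-1)},\qquad\text{where}\quad
g(n)=n^{3/2}\,2^{-(\log n)^{2/3}}.$$
\end{theorem}

Gaborit and Z\'emor found $[2n,n,d]$ codes with $V(2n,d)-1\geq cn2^n$ for infinitely
many $n$. In that form our result reads:

\begin{corollary}
For every sufficiently large $n$ there is a binary linear $[2n,n,d]$ code with
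$V(2n,d)-1\geq g(n)2^n$.
\end{corollary}

\begin{proof}
Take the largest $d$ with $V(2n,d-1)\leq g(2n)2^n$. Then $h(d/2n)\to1/2$, so
Theorem~\ref{th:main} gives a code of dimension at least $n$, and we pass to a
subcode of dimension $n$. Finally $V(2n,d)>g(2n)2^n\geq2g(n)2^n$.
\end{proof}

Suppose that a code is invariant under a group $G$ and carries $t$ independent
$G$-invariant linear forms. An invariant form is constant on every orbit of
codewords. One may thus hope to remove about $t$ orbits of light words with a single
invariant parity check, for a gain of $t|G|$. A free action of a group of odd order
has $t\leq n/|G|$, which only gives Theorem~\ref{th:known} again. We shall have
$|G|\approx n$ and $t\approx\sqrt n$.

Throughout we use
$$\delta=\frac wn,\quad R=1-h(\delta),\quad \theta=\frac{\delta}{1-\delta},\quad
\tau=1-2\delta,\quad \lambda=-\log\frac{1+\theta}2,\quad
\phi=\delta+\frac{h(\delta)}2 .$$
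Note that $0<\lambda<1$, that $2\delta<\phi<1-R$, and that
\begin{equation}\label{eq:basic}
\theta^{-w}2^{-\lambda n}=2^{-Rn},\qquad
\frac{2^{-Rn}}{\sqrt{2n}}\leq\frac{V(n,w)}{2^n}\leq2^{-Rn}.
\end{equation}
Since $\delta$ lies in a compact interval, all constants can be chosen to depend on
$\epsilon_0$ only. All asymptotic estimates are uniform in the other variables, and
$n$ is always assumed large.

\subsection{Heisenberg codes}\label{sec:codes}
Let $q$ be the least power of $3$ with $q\geq\log^2n$, and let
$S=3^{\lceil(\log n)^{3/5}\rceil}$. Let $e=q^m$ be the largest power of $q$ with
$e^2S^4\leq n$. Thus $q=S^{o(1)}$, $S=n^{o(1)}$ and $e>\sqrt n/(qS^2)$.

\paragraph{The group.}
Give $\Omega=\F_q^{2m}$ a non-degenerate alternating form. Its Heisenberg group is
$G=\Omega\times\F_q$ with the product
$$(v,z)(v',z')=(v+v',\,z+z'+\tfrac12\langle v,v'\rangle).$$
It has order $N=qe^2$ and centre $Z=\{0\}\times\F_q$. Conjugating $(v,z)$ by
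$(v',z')$ gives $(v,z+\langle v,v'\rangle)$. An additive subgroup $I\subset\Omega$
is {\em isotropic} if the form vanishes on it. We then identify $I$ with the
subgroup $I\times\{0\}$ of $G$.

As $N$ is odd, $\F_2[G]$ is semisimple, and $\hat K=\sum_{g\in K}g$ is an idempotent
for every subgroup $K$. We use the finite Stone-von Neumann theorem: for every
non-trivial character $\chi:Z\to\F_4^*$ there is exactly one simple $\F_4[G]$-module
$\rho_\chi$ on which $Z$ acts by $\chi$. It is absolutely simple, has dimension $e$,
and restricts to a multiple of the regular representation on every isotropic
subgroup. Put
$$\Lambda=\{\bx\in\F_2[G]:\hat Z\bx=0\}.$$
Then $\Lambda\otimes\F_4=\prod_{\chi\neq1}{\rm End}(\rho_\chi)$. Since $\chi$ and
$\chi^{-1}$ are Galois conjugate, $\Lambda$ is a product of $(q-1)/2$ algebras of
$e\times e$ matrices over $\F_4$. Its simple modules have binary dimension $2e$.

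\paragraph{The coordinates.}
Let $\nu>0$ be a small constant, and put
$$b=qeS,\qquad \ell=\left\lfloor\frac{(1-\phi)n}N\right\rfloor,\qquad
L=\left\lfloor\frac{n-\ell N}{b+\nu}\right\rfloor,\qquad f=n-\ell N-Lb .$$
Then $N=o(n)$, $\ell N\sim(1-\phi)n$, $Lb\sim\phi n$, and
\begin{equation}\label{eq:sizes}
eS^{3-o(1)}\leq L\leq\frac n{qeS},\qquad b=o(L),\qquad f\sim\nu L .
\end{equation}
Let $I_1,\dots,I_L$ be isotropic subgroups of order $e/S$, to be specified in
Proposition~\ref{prop:stab}. The group $G$ acts from the left on $n$ coordinates,
which are made up of
\begin{itemize}
\item $\ell$ {\em long blocks}, each a copy of $G$;
\item $L$ {\em short blocks} $G/I_1,\dots,G/I_L$, each of size $b$;
\item $f$ {\em fixed coordinates}.
\end{itemize}
Words on $G/I$ are identified with elements of $\F_2[G]\hat I$, their weight being
counted on $G/I$. Let $V_0$ be the space of words that vanish on the long blocks and
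are constant on each short block. These words are fixed by $G$.

\paragraph{The code.}
Let $k_1$ be the largest integer with
\begin{equation}\label{eq:k1}
2^{k_1}\leq e^2f\,\frac{2^n}{V(n,w)},
\end{equation}
so that $k_1=Rn+O(\log n)$. Write $k_1=k+t$, where $2e$ divides $k$ and
$3f\leq t<3f+2e$. By \eqref{eq:sizes} we have $k+qe\leq Rn$ and $t+f\leq5\nu L$.

Let $M$ be a left $\Lambda$-module of binary dimension $k$ in which the
multiplicities of the simple modules differ by at most one. Choose, uniformly and
independently, a $G$-equivariant linear map $\Phi:M\to\F_2^n$ and a linear map
$\Psi:\F_2^t\to V_0$. The message $(u,\ba)\in M\oplus\F_2^t$ is encoded as
$\Phi u+\Psi\ba$.

\subsection{The behaviour of $\Phi u$}\label{sec:behaviour}
For $u\in M$, let $J(u)$ be the set of images of $u$ under all equivariant linear
maps $M\to\F_2[G]$. It is a right ideal of $\Lambda$. For a right ideal
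$J\subset\Lambda$ put
$$\alpha(J)=\frac{\dim J}N,\qquad H(J)=\{g\in G: g\bx=\bx\text{ for all }\bx\in J\}.$$

\begin{lemma}\label{lem:ideal}
Let $J\subset\Lambda$ be a right ideal and $\alpha=\alpha(J)$.
\begin{enumerate}
\item[(a)] If $J(u)=J$, then the stabilizer of $u$ is $H(J)$. The word $\Phi u$
vanishes on the fixed coordinates and its blocks are independent. A long block is
uniform in $J$. The $j$-th short block is uniform in $J\hat I_j$, which has
dimension $\alpha b$.
\item[(b)] At most $2^{\alpha Rnq/(q-1)}$ elements $u\in M$ have $J(u)=J$.
\item[(c)] A nonzero right ideal has dimension at least $2e$, and at most $2^{2r}$
right ideals have dimension $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Equivariant maps to $\F_2[G]$ separate the points of $M$. The equivariant maps to
$\F_2[G]\hat I$ are obtained from them by right multiplication by $\hat I$. This
multiplication divides the dimension of each simple right $\Lambda$-module by $|I|$.

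(b) Write $M=\bigoplus_i\Lambda\epsilon_i$ with primitive idempotents $\epsilon_i$.
The $i$-th component of $u$ lies in $J\epsilon_i$. Summing $\dim J\epsilon$ over one
primitive idempotent per factor of $\Lambda$ gives $\dim J/e=\alpha qe$. Each factor
occurs at most $k/(e(q-1))+1\leq Rn/(e(q-1))$ times.

(c) Minimal right ideals have dimension $2e$, and there are at most
$q4^e\leq2^{4e}$ of them. An ideal of dimension $r$ is a sum of $r/(2e)$ of them.
\end{proof}

We also use a consequence of the MacWilliams identity. If $\bx$ is uniform in a coset
of a linear code $W\subset\F_2^X$ and $\theta\leq\theta_i\leq1$, then
\begin{equation}\label{eq:MW}
\esp{\prod_{i\in X}\theta_i^{x_i}}\leq
\prod_{i\in X}\frac{1+\theta_i}2\ \sum_{\by\in W^\perp}\tau^{\wt\by}.
\end{equation}
To see this, expand $\theta_i^{x_i}=\frac{1+\theta_i}2+\frac{1-\theta_i}2(-1)^{x_i}$
and note that $\frac{1-\theta_i}{1+\theta_i}\leq\tau$.

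\subsection{The case of generic messages}\label{sec:generic}
Call $u$ {\em generic} if $J(u)=\Lambda$, and {\em degenerate} if it is neither
generic nor zero. The next proposition combines the orbit count of \cite{gz} with
the extra parity check of \cite{yz2,sag}.

\begin{proposition}\label{prop:generic}
If $\nu$ is small enough, then with probability $1-o(1)$ there is a linear form
$\gamma$ on $\F_2^t$ with the following property: if $(u,\ba)\neq0$, if $u$ is not
degenerate and if $\gamma(\ba)=0$, then $\Phi u+\Psi\ba$ is not light.
\end{proposition}

\begin{proof}
For $\ba\neq0$ the word $\Psi\ba$ is uniform in $V_0$. Since $Lb\sim\phi n$ and
$\phi>2\delta$, it is light with probability at most $2^{-cL}$, where $c>0$ does not
depend on $\nu$. As $t\leq5\nu L$, this disposes of $u=0$.

Let $u$ be generic and $\bv\in V_0$. Write $\bv^0$ for the restriction of $\bv$ to
the fixed coordinates, and put $Y=\wt{\Phi u+\bv}$. On the $Z$-orbits of size $q$,
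the restrictions of $\Phi u$ are independent uniform even-weight words. Since
$n\tau^q=o(1)$, \eqref{eq:MW} gives
$\esp{\theta^Y}\leq2\cdot2^{-\lambda(n-f)}\theta^{\wt{\bv^0}}$.

Let $\tilde{\rm P}$ be the probability with density proportional to $\theta^Y$ (a
similar tilting is used in \cite{yz3}). Under $\tilde{\rm P}$ the $Z$-orbits remain
independent. Each of the $\ell N/q$ orbits in the long blocks has a binomial
$(q,\delta)$ weight conditioned to be even. By the Kolmogorov-Rogozin inequality
\cite{rog}, a sum of $s$ independent integer variables with atoms at most $1/2$ has
atoms $O(s^{-1/2})$. Hence $\tilde{\rm P}(Y=j)=O(\sqrt{q/n})$, and by
\eqref{eq:basic}
\begin{equation}\label{eq:generic}
\prob{Y\leq w}=\esp{\theta^Y}\sum_{j\leq w}\theta^{-j}\tilde{\rm P}(Y=j)
\leq O(\sqrt q)\,\frac{V(n,w)}{2^n}\,2^{\lambda f}\theta^{\wt{\bv^0}}.
\end{equation}
The factor $2^{\lambda f}\theta^{\wt{\bv^0}}$ is the density of $f$ independent
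Bernoulli$(\delta)$ bits with respect to uniform bits.

Put $\epsilon=\delta\tau/4$, and call $\bv$ {\em typical} if
$|\wt{\bv^0}-\delta f|\leq\epsilon f$. By \eqref{eq:k1} and \eqref{eq:generic}, the
expected number of light words with $u$ generic and $\ba=0$ is at most
$n^{O(1)}2^{f-t}$. The expected number with $u$ generic, $\ba\neq0$ and $\Psi\ba$
not typical is at most $n^{O(1)}\exp(-2\epsilon^2f)$. Both are $o(1)$.

Let $T$ be the set of typical $\bv\in V_0$ such that $\Phi u+\bv$ is light for some
generic $u$, and put $\mu=2^t|T|/|V_0|$. A generic $u$ has trivial stabilizer, and
the $N$ words $\Phi(gu)+\bv$ have the same weight. Therefore
$$\esp\mu\leq\frac{2^{k+t}}N\,O(\sqrt q)\,\frac{V(n,w)}{2^n}=O(f/\sqrt q),$$
so that $\mu\leq\epsilon^2f$ with probability $1-o(1)$. Fix such a $\Phi$.

Let $\bv_1,\dots,\bv_j$, with $j\geq2$, be independent and uniform in $T$. We claim
that their sum is typical with probability at most $(f+1)^2\exp(-2\epsilon^2f)$.
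Condition on $\bv_3,\dots,\bv_j$ and on the weights $\delta_1f,\delta_2f$ of
$\bv_1^0,\bv_2^0$. As $T$ is invariant under permutations of the fixed coordinates,
these two words are uniform on their spheres. At the cost of a factor $(f+1)^2$ we
may replace them by words with independent Bernoulli$(\delta_1)$ and
Bernoulli$(\delta_2)$ bits. Each fixed coordinate of the sum is then $1$ with
probability at least $\delta_1+\delta_2-2\delta_1\delta_2\geq\delta+2\epsilon$, and
Hoeffding's inequality proves the claim.

If the set $\{\ba\neq0:\Psi\ba\in T\}$ is linearly dependent, it contains $j\geq2$
independent vectors together with their sum. The images of independent vectors under
$\Psi$ are independent and uniform. So this has probability at most
$$\sum_{j\geq2}\frac{\mu^j}{j!}\,(f+1)^2\exp(-2\epsilon^2f)=o(1).$$
Otherwise some linear form $\gamma$ equals $1$ on the whole set.
\end{proof}

\section{The degenerate messages}\label{sec:degenerate}
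\subsection{Preview}
It remains to show that no degenerate $u$ gives a light word. We take a union bound
over the ideals $J=J(u)$. The standard tool for group codes is that their information
sets cover the coordinates evenly \cite{pir,bm,fl}. Used alone, it gives exactly the
Gilbert-Varshamov exponent, and it falls short in three ways.

First, nothing is left to pay for the number of ideals.
Proposition~\ref{prop:aperiodic} gives a strictly better exponent on the long
blocks, unless $J$ nearly fills the space of $H(J)$-invariant words.

Second, the codes $J\hat I_j$ need not have transitive automorphism groups, and a
given one may be concentrated on few coordinates. Proposition~\ref{prop:stab}(i) is
an uncertainty principle which says that no ideal is concentrated on many short
blocks at once.

Third, the subcode fixed by a subgroup $H$ behaves like a code of length $n/|H|$ on
the Gilbert-Varshamov bound, yet it contains all $t$ dimensions that come from
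$\Psi$. Room for them is provided by the coordinates whose stabilizer in $H$ has
order $3$. Proposition~\ref{prop:stab}(ii) ensures that there are enough of these.

\subsection{Reducing the problem to two statements on group codes}\label{sec:reducing}
We need two facts due to Edmonds \cite{edm}. Let $\rk$ be a non-decreasing
submodular function on the subsets of a finite set $X$, with $\rk(\emptyset)=0$. Let
$\mathcal P$ be the set of vectors $\pi\geq0$ with $\pi(Y)\leq\rk(Y)$ for all
$Y\subset X$.
\begin{enumerate}
\item[(E1)] The maximum of $\pi(X)$ over the $\pi\in\mathcal P$ with all entries at
most $c$ is $\min_Y(\rk(Y)+c|X\setminus Y|)$.
\item[(E2)] Every vector of $\mathcal P$ is dominated by one with $\pi(X)=\rk(X)$.
The latter are the convex combinations of the vectors of successive increments of
$\rk$ along the orderings of $X$.
\end{enumerate}

For a linear code $W\subset\F_2^X$ of dimension $\alpha|X|$, let $\rk(Y)$ be the
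dimension of its restriction to $Y$. Define the {\em defect} of $W$ by
$$\df W=\max_{Y\subset X}\big(\alpha|Y|-\rk(Y)\big).$$
The next lemma is an approximate form of the bound for balanced codes
\cite{pir,bm,fl}.

\begin{lemma}\label{lem:defect}
(a) If a permutation group preserves $W$, the maximum is attained at an invariant
set $Y$. In particular $\df W=0$ if the group is transitive.

(b) If $\bx$ is uniform in a coset of $W$ and $0<\vartheta\leq1$, then
$$\esp{\vartheta^{\alpha\wt\bx}}\leq\left(\frac{1+\vartheta}2\right)^{\dim W-\df W}.$$
\end{lemma}

\begin{proof}
(a) By submodularity a union of maximizing sets is maximizing.

(b) By (E1) and (E2) there is a random set $T$, always contained in an information
set, with $\prob{i\in T}\leq\alpha$ for all $i$ and $\esp{|T|}=\dim W-\df W$. Writing
$p_T$ for its law, we have
$\vartheta^{\alpha\wt\bx}\leq\prod_T\vartheta^{p_T\wt{\bx_T}}$. Each $\bx_T$ is
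uniform, and H\"older's inequality concludes.
\end{proof}

Here are the two statements. We write $\Ent$ for Shannon entropy.

\begin{proposition}\label{prop:aperiodic}
For $\xi>0$ and $0<\eta<1-\lambda$ there is $c_1>0$ such that the following holds.
Let $W\subset\F_2^X$ be a linear code of dimension $r$, with
$0<r\leq(1-\eta)|X|$, invariant under a transitive group. Let $\bx$ be a random word
of $W$ whose law is invariant under that group, and such that
$\prob{x_i\neq x_j}\geq\xi$ for all $i\neq j$. Then, with $\omega=\prob{x_i=1}$,
$$\Ent(\bx)+r\omega\log\theta\leq(1-\lambda-c_1)r.$$
\end{proposition}

\begin{proposition}\label{prop:stab}
The subgroups $I_1,\dots,I_L$ can be chosen with the following properties.
\begin{enumerate}
\item[(i)] Uniformly over the nonzero right ideals $J\subset\Lambda$, we have
$\sum_j\df(J\hat I_j)=o(\alpha(J)n)$.
\item[(ii)] Let $K\subset\Omega$ be an additive subgroup with $1<|K|\leq e$, and put
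$p=|K|/(eS)$. The number of $j$ with $|K\cap I_j|=3$ lies between $Lp/8$ and $Lp$.
The number of $j$ with $|K\cap I_j|>3$ is at most $Lp/q^2$.
\end{enumerate}
\end{proposition}

We assume both for now, and fix such $I_j$ and an arbitrary $\Psi$. Choose constants
$0<\xi<1/2$ and $0<\eta<1-\lambda$ with
\begin{equation}\label{eq:constants}
(1-\phi)(1-h(\xi))>R,\qquad \log(1+\tau^{1/\eta})\leq R/4 .
\end{equation}
Call a nonzero ideal $J$ {\em thin} if $\alpha(J)|H(J)|\leq1-\eta$, and {\em thick}
otherwise. Since $n/N\to\infty$, Lemma~\ref{lem:ideal}(c) gives, for every constant
$c>0$,
\begin{equation}\label{eq:sumJ}
\sum_{J\neq0}2^{-c\alpha(J)n}\leq\sum_{r\geq1}2^{2r-crn/N}=o(1).
\end{equation}

\begin{lemma}\label{lem:thin}
With probability $1-o(1)$, no word $\Phi u+\Psi\ba$ with $J(u)$ thin is light.
\end{lemma}

\begin{proof}
Let $u\neq0$ and $\alpha=\alpha(J(u))$. Right ideals have defect $0$. By
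Lemma~\ref{lem:defect}(b) with $\vartheta=\xi/(1-\xi)$ and Markov's inequality,
$\Phi u$ has weight at most $\xi\ell N$ on the long blocks with probability at most
$2^{-\alpha\ell N(1-h(\xi))}$. By Lemma~\ref{lem:ideal}(b), \eqref{eq:constants} and
\eqref{eq:sumJ}, with probability $1-o(1)$ this happens for no $u\neq0$.

Now let $J$ be thin, with $r=\dim J=\alpha N$ and $H=H(J)$. Put
$$\mathcal X=\{\bx\in J^\ell:\ \wt{g\bx+\bx}\geq\xi\ell N\text{ for all }g\notin H\}.$$
On the event just described, the long part of $\Phi u$ lies in $\mathcal X$ whenever
$J(u)=J$, because $gu+u\neq0$ for $g\notin H$. It is therefore enough to count the
light words whose long part is in $\mathcal X$.

Draw $\bx\in\mathcal X$ with probability proportional to $\theta^{\alpha\wt\bx}$, and
let $\by$ be one of its $\ell$ blocks, chosen uniformly. View $\by$ as a word on
$H\backslash G$. Its law is invariant under right translations. For $Hg\neq Hg'$,
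$$\prob{y_g\neq y_{g'}}=\frac{\esp{\wt{g^{-1}\bx+g'^{-1}\bx}}}{\ell N}\geq\xi .$$
With $\omega=\prob{y_g=1}$, subadditivity and concavity of entropy and
Proposition~\ref{prop:aperiodic} give
$$\log\sum_{\bx'\in\mathcal X}\theta^{\alpha\wt{\bx'}}
=\Ent(\bx)+\ell r\omega\log\theta
\leq\ell\big(\Ent(\by)+r\omega\log\theta\big)\leq(1-\lambda-c_1)\ell r .$$
On the short blocks we use Lemma~\ref{lem:defect}(b) and
Proposition~\ref{prop:stab}(i). For a given $(u,\ba)$ with $J(u)=J$, the probability
that $\Phi u+\Psi\ba$ is light with long part in $\mathcal X$ is then at most
$$\theta^{-\alpha w}\,2^{-(\lambda+c_1)\alpha\ell N}\,
2^{-\lambda\alpha Lb+o(\alpha n)}=2^{-\alpha n(R+c_1(1-\phi)-o(1))}.$$
As $\alpha n\geq2n/(qe)$, \eqref{eq:sizes} shows that $t=o(\alpha n)$. So there are
at most $2^{\alpha n(R+o(1))}$ such messages, and \eqref{eq:sumJ} concludes.
\end{proof}

\begin{lemma}\label{lem:thick}
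If $\nu$ is small enough, then with probability $1-o(1)$ no word $\Phi u+\Psi\ba$
with $J(u)$ thick and different from $\Lambda$ is light.
\end{lemma}

\begin{proof}
Let $J\neq\Lambda$ be thick. Put $H=H(J)$, $n'=n/|H|$ and $q_H=q/|H\cap Z|$, and let
$K$ be the image of $H$ in $\Omega$. Since $0\neq J\subset\Lambda$, the group $H$
does not contain $Z$. Some non-trivial character $\chi$ of $Z$ is therefore trivial
on $H\cap Z$, and so on the commutators of $H$. Then $K$ is self-orthogonal for the
non-degenerate pairing $\chi(\langle\cdot,\cdot\rangle)$, whence $|K|\leq e$.

The standard bilinear form is non-degenerate on $\hat H\Lambda$, which is the image
of a self-adjoint idempotent. Let $J'$ be the orthogonal of $J$ in $\hat H\Lambda$.
It is a right ideal, and $H$ and $J'$ determine $J$. Put
$$\beta=\alpha(J')|H|,\qquad \beta'=\beta+1/q_H,\qquad \zeta=\beta'-1/q\geq\beta .$$
Since $\dim\hat H\Lambda=(1-1/q_H)N/|H|$, we have $\alpha(J)|H|=1-\beta'$. Thus
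$\beta'<\eta$, and by Lemma~\ref{lem:ideal}(b) at most $2^{R(1-\zeta)n'}$ elements
$u$ have $J(u)=J$.

For such a $u$ the word $\bx=\Phi u+\Psi\ba$ is $H$-invariant. Define the {\em loss}
of a block $X$ as
$$\Delta_X=\frac{\lambda|X|}{|H|}+\max_{\ba}\log\esp{\theta^{\wt{\bx_X}/|H|}}
\leq\frac{|X|}{|H|}.$$
By Markov's inequality and \eqref{eq:basic}, the expected number of messages with
$J(u)=J$ and a light codeword is at most
\begin{equation}\label{eq:thick}
2^{\,t+f-R\zeta n'+\sum_X\Delta_X}.
\end{equation}

Consider first a block $X=G/I$ with $K\cap I=0$. This includes the long blocks, where
$I=0$. The group $HZ$ acts freely on $X$. By orthogonality and a dimension count, the
dual of $J\hat I$ among the $H$-invariant words is
$$W=J'\hat I\oplus\{\text{$HZ$-invariant words on $X$}\},
\qquad\dim W=\beta'|X|/|H| .$$
All orbits have odd size, so this is also the dual on $H\backslash X$. On a
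$Z$-invariant set the ranks of the two summands add up, because restriction commutes
with $\hat Z$. The second summand has defect $0$. Hence $\df W\leq\df(J'\hat I)$ by
Lemma~\ref{lem:defect}(a). Apply \eqref{eq:MW} on $H\backslash X$, and then
Lemma~\ref{lem:defect}(b) with $\vartheta=\tau^{1/\beta'}$:
$$\Delta_X\leq\log\sum_{\by\in W}\tau^{\wt\by/|H|}
\leq\df(J'\hat I)+\frac{\beta'|X|}{|H|}\log(1+\tau^{1/\beta'}).$$
If $\zeta\geq1/q$ then $\beta'\leq2\zeta$. Otherwise
$\tau^{1/\beta'}\leq\tau^{q/2}=o(1/n)$. By Proposition~\ref{prop:stab}(i) and
\eqref{eq:constants}, the blocks with $K\cap I=0$ have total loss at most
\begin{equation}\label{eq:free}
(R/2+o(1))\zeta n'+1 .
\end{equation}

\medskip\noindent{\em The case $\zeta>0$.}
If $\beta>0$, then $\zeta n'\geq\alpha(J')n\geq2n/(qe)$. If $q_H<q$, then
$\zeta n'\geq2n/(3q_H|H|)=2n/(3q|K|)$. In both cases $\zeta n'\geq n/(2qe)$.

By Proposition~\ref{prop:stab}(ii), at most $2L|K|/(eS)$ blocks have $K\cap I\neq0$.
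Their total loss is at most $2n/(eS)=o(\zeta n')$. Also $t+f=o(\zeta n')$ by
\eqref{eq:sizes}. So \eqref{eq:thick} is at most $2^{-(R/2-o(1))\zeta n'}$. Given $H$
and $\beta$, there are at most $2^{2\beta N/|H|}=2^{o(\zeta n')}$ choices of $J'$.
There are $2^{O(\log^2n)}$ choices of $H$ and $\beta$. The total contribution of this
case is at most $2^{O(\log^2n)-Rn/(6qe)}=o(1)$.

\medskip\noindent{\em The case $\zeta=0$.}
Now $H\cap Z=1$ and $J=\hat H\Lambda$, so $H$ is abelian and $|K|=|H|>1$. With
$p=|K|/(eS)$ we have $pb/|H|=q$. The blocks with $|K\cap I|>3$ therefore have total
loss at most $L/q$.

Let $X=G/I$ with $K\cap I=\{0,\pm v\}$, and let $(v,z)$ be the element of $H$ above
$v$. The stabilizer in $H$ of any point of $X$ is trivial or generated by $(v,z)$.
The coset of $(v',z')$ is fixed by $(v,z)$ exactly when $z+\langle v,v'\rangle=0$,
which holds for $b/q$ points. Thus $H$ has $(b-b/q)/|H|$ orbits of size $|H|$ and
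$3b/(q|H|)$ orbits of size $|H|/3$.

On $H\backslash X$, the dual of $J\hat I$ is spanned by the $HZ$-orbits, and each of
these contains at least $q/3$ orbits of $H$. Apply \eqref{eq:MW} with
$\theta_i=\theta$ on the large orbits and $\theta_i=\theta^{1/3}$ on the small ones:
$$\Delta_X\leq-\frac{c_2b}{q|H|}+b\log(1+\tau^{q/3}),\qquad
c_2=\log\frac{1+\theta}2-3\log\frac{1+\theta^{1/3}}2 .$$
Strict convexity of $x^3$ on the positive reals gives $c_2>0$. There are at least
$Lp/8$ such blocks, so their total loss is at most $-c_2L/8+1$. With
\eqref{eq:free}, the exponent in \eqref{eq:thick} is at most
$(5\nu-c_2/8+o(1))L$. For $\nu\leq c_2/50$ the sum over the $2^{O(\log^2n)}$ subgroups
$H$ is $o(1)$.
\end{proof}

\begin{proofof}{Theorem}{\ref{th:main}}
Choose $\Phi$, $\Psi$ and $\gamma$ satisfying Proposition~\ref{prop:generic} and
Lemmas~\ref{lem:thin} and~\ref{lem:thick}. Every nonzero message in
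$M\oplus\ker\gamma$ is encoded by a word of weight greater than $w$. The image $C$ of
this space is thus a linear code of minimum distance at least $d$ and dimension at
least $k_1-1$. By \eqref{eq:k1},
$$\frac{|C|\,V(n,w)}{2^n}\geq\frac{e^2f}4\sim\frac{\nu\phi}4\cdot\frac{ne}{qS}
\geq\frac{\nu\phi}4\cdot\frac{n^{3/2}}{q^2S^3}=n^{3/2}\,2^{-O((\log n)^{3/5})},$$
and the left-hand side exceeds $g(n)$ for large $n$.
\end{proofof}

\subsection{Proof of Proposition \ref{prop:aperiodic}}\label{sec:proof1}
A {\em $p$-random} subset contains each element independently with probability $p$.
We use two known inequalities, and include short proofs of the forms we need. The
first is the case of linear codes and of the supremum norm in an inequality of
Samorodnitsky \cite{sam1,sam2}.

\begin{lemma}\label{lem:sam}
Let $\by$ be uniform in a linear code $W\subset\F_2^X$, let $0\leq p<1$, and let
$T\subset X$ be $p$-random. With $\vartheta_p=2^{1-p}-1$, we have
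$\log\esp{\vartheta_p^{\wt\by}}\leq-\esp{\rk(T)}$.
\end{lemma}

\begin{proof}
For $s\in[0,1]^X$, consider $\esp{\prod_is_i^{y_i}}$ as a function $A+Bs_j$ of one
variable. The expansion used for \eqref{eq:MW} shows that $A-B\geq0$. By concavity,
$1+\vartheta_px\leq(1+x)^{1-p}$ on $[0,1]$, so
$A+B\vartheta_p\leq A^p(A+B)^{1-p}$. Replacing $s_j=\vartheta_p$ by $0$ with
probability $p$, and by $1$ otherwise, thus does not decrease the expected logarithm.
Do this for every $j$ in turn.
\end{proof}

The second is a version of Margulis's isoperimetric inequality \cite{mar}; see
\cite{tz} for its use in coding theory.

\begin{lemma}\label{lem:margulis}
Let $\varphi$ be an increasing $\{0,1\}$-valued function of a $p$-random set $T$,
with $0<p<1$. Let $\nabla(T)$ be the number of $i\notin T$ with
$\varphi(T\cup i)>\varphi(T)$. Put $F(p)=\esp\varphi$ and $B(p)=\prob{\nabla>0}$. Then
$$F(p)(1-F(p))\leq\sqrt{pF'(p)B(p)} .$$
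\end{lemma}

\begin{proof}
Put $D_i(T)=\varphi(T\cup i)-\varphi(T\setminus i)$. Let $Q_s$ be the averaging
operator that resamples each element with probability $1-s$. The Fourier expansion of
$\varphi$, and the fact that $D_i$ ignores the element $i$, give
$$F(1-F)=p(1-p)\int_0^1\sum_i\esp{D_i\,Q_sD_i}ds
=p\int_0^1\esp{\sum_{i\notin T}D_i\,Q_sD_i}ds .$$
Given $T$, the indicator of an element $i\notin T$ after resampling has variance at
least $(1-s)p(1-p)$. Bessel's inequality for the resampled measure therefore gives
$(1-s)p(1-p)\sum_{i\notin T}(Q_sD_i)^2\leq1/4$. By Cauchy-Schwarz,
$F(1-F)\leq\sqrt{p/(1-p)}\,{\rm E}[\sqrt\nabla\,]$. Finally
${\rm E}[\sqrt\nabla\,]^2\leq B\,\esp\nabla$ and $\esp\nabla=(1-p)F'$.
\end{proof}

\begin{proofof}{Proposition}{\ref{prop:aperiodic}}
Put $\alpha=r/|X|$ and $\Gamma=(1-\lambda)r-\Ent(\bx)-r\omega\log\theta$. We must show
that $\Gamma\geq c_1r$. With $D(\cdot\|\cdot)$ the binary divergence,
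$$\Gamma=\Gamma_0+rD(\omega\|\delta),\qquad\Gamma_0=rh(\omega)-\Ent(\bx).$$
Restricting $\bx$ to an information set shows that $\Gamma_0\geq0$. We may therefore
assume $|\omega-\delta|\leq\epsilon$, where $\epsilon>0$ is a small constant with
$\epsilon\leq\tau/4$ and $\lambda/(1-\eta)\leq1-2\epsilon$.

View the coordinates as linear forms on $W$. Fix $j\in X$ and let
$T\subset X\setminus j$ be $p$-random. Let $F$ and $B$ be as in
Lemma~\ref{lem:margulis} for the event $j\in{\rm span}\,T$. By transitivity they do
not depend on $j$. Since $\df W=0$, the span of any set $T'$ contains at most
$|T'|/\alpha$ coordinates. Averaging over a $p$-random $T'\subset X$ gives
\begin{equation}\label{eq:Fp}
F(p)\leq p/\alpha .
\end{equation}
The derivatives in $p$ of $\esp{\rk(T')}$ and $\esp{\Ent(\bx_{T'})}$ are
$|X|(1-F(p))$ and $|X|\esp{\Ent(x_j\,|\,\bx_T)}$. Integrating, and writing $\mathcal I$
for mutual information, we get
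\begin{equation}\label{eq:area}
\Gamma_0=|X|\int_0^1\esp{1_{j\notin{\rm span}\,T}\ \mathcal I(x_j;\bx_T)}dp .
\end{equation}

We bound the integrand from below. Fix $T'$, and group the coordinates outside its
span into classes modulo that span. Let $i\neq j$ lie in one class, and put
$\omega_i=\prob{x_i=1\,|\,\bx_{T'}}$. The event $x_i\neq x_j$ is determined by
$\bx_{T'}$, and on it $\omega_i+\omega_j=1$. Hence
$$\esp{|\omega_i-\omega|}+\esp{|\omega_j-\omega|}\geq\xi(1-2\omega)\geq\xi\tau/2 .$$
By Pinsker's inequality, one of $\mathcal I(x_i;\bx_{T'})$ and
$\mathcal I(x_j;\bx_{T'})$ is at least $c=\xi^2\tau^2/8$. So this bound holds for at
least half the members of every class with two or more elements. A coordinate $j$
outside the span belongs to such a class exactly when adding some $i\neq j$ to $T'$
brings $j$ into the span. Averaging over $j$ and $T'$ shows that the integrand in
\eqref{eq:area} is at least $cB(p)/2$.

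Put $p_0=\lambda\alpha/(1-\eta)$, so that $p_0\leq\lambda$ and
$p_0\leq(1-2\epsilon)\alpha$.

Suppose first that $F(p_0)\geq\epsilon$. By \eqref{eq:Fp} we have
$\epsilon\leq F\leq1-\epsilon$ on $[p_0,p_0+\epsilon\alpha]$. Integrating
Lemma~\ref{lem:margulis} over this interval and using Cauchy-Schwarz gives
$\epsilon^3\alpha\leq(\alpha\int B)^{1/2}$. Hence $\int B\geq\epsilon^6\alpha$, and
$\Gamma\geq\Gamma_0\geq c\epsilon^6r/2$.

Suppose now that $F(p_0)<\epsilon$. A $p_0$-random set then has expected rank at least
$(1-\epsilon)p_0|X|$. By Gibbs' inequality and Lemma~\ref{lem:sam},
$$\Ent(\bx)+\omega|X|\log\vartheta_{p_0}
\leq\log\sum_{\by\in W}\vartheta_{p_0}^{\wt\by}\leq r-(1-\epsilon)p_0|X| .$$
The function $p\mapsto\log\vartheta_p$ is concave, vanishes at $0$ and equals
$\log\theta$ at $\lambda$. So $\log\vartheta_{p_0}\geq(p_0/\lambda)\log\theta$, and
$$\Gamma\geq\frac r{1-\eta}\big(\eta(\lambda+\omega\log\theta)-\epsilon\lambda\big)
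=\frac r{1-\eta}\big(\eta R-O(\epsilon)\big).$$
This is at least $\eta Rr/2$ when $\epsilon$ is small enough.
\end{proofof}

\subsection{Proof of Proposition \ref{prop:stab}}\label{sec:proof2}
There are too many ideals to obtain (i) from a union bound over random $I_j$. Instead
we construct a small family of isotropic subspaces that works for all ideals at once.
As in the work of Indyk \cite{ind} and of Fawzi, Hayden and Sen \cite{fhs} on
Euclidean norms, we alternate a weak uncertainty principle with hashing. Here ranks
over $\F_4$ take the place of norms.

A {\em module} for a symplectic space over $\F_q$ will mean a finite-dimensional
representation over $\F_4$ of its Heisenberg group, on which $Z$ acts by a non-trivial
character. A {\em frame} is an isotropic $\F_q$-subspace $A$ with a chosen basis. The
basis identifies the character group $A^*$ with a set that depends only on $\dim A$.
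A module splits into eigenspaces, $\rho=\bigoplus_{\psi\in A^*}\rho^\psi$.

For a nonzero subspace $U\subset\rho$ and $Y\subset A^*$, let $\rk_U(Y)$ be the
dimension of the projection of $U$ on $\rho^Y=\bigoplus_{\psi\in Y}\rho^\psi$. A
probability vector $\pi$ on $A^*$ is {\em admissible} for $U$ if
$$\rk_U(Y)\geq\pi(Y)\dim U\qquad\text{for all }Y\subset A^* .$$
A {\em family} $\cA$ is a finite list of frames of equal dimension. Let $\cK$ be a
non-empty closed convex set of probability vectors on $A^*$. For given $\rho$ and $U$,
take the total variation distance between $\cK$ and the set of admissible vectors,
and average it over $A\in\cA$. We write $\err(\cA,\cK)$ for the supremum of this
average over all $\rho$ and $U$.

Families can be composed. Let $\cA'$ be a family in a symplectic space $\Omega'$, and
suppose that an isometric copy of $\Omega'$ is given inside $A^\perp$ for each
$A\in\cA$. Let $\cA\cA'$ be the list of all frames $A\oplus A'$. Let $\cK\cK'$ be the
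closed convex set of vectors $\pi(\psi)\pi_\psi(\psi')$ with $\pi\in\cK$ and all
$\pi_\psi\in\cK'$.

\begin{lemma}\label{lem:chain}
$\err(\cA\cA',\cK\cK')\leq\err(\cA,\cK)+\err(\cA',\cK')$.
\end{lemma}

\begin{proof}
Fix $\rho$, $U$ and $A$, and an admissible $\pi$ closest to $\cK$. For an ordering $o$
of $A^*$, take the vectors of $U$ whose components before $\psi$ vanish, and let
$U_{o,\psi}$ be their projection on $\rho^\psi$. Put
$\pi_o(\psi)=\dim U_{o,\psi}/\dim U$. By (E2), $\pi$ is a convex combination
$\sum_op_o\pi_o$.

Each $\rho^\psi$ is a module for $\Omega'$. Given $A'$, choose for every nonzero
$U_{o,\psi}$ an admissible vector $\pi_{o,\psi}$ closest to $\cK'$. If
$Y\subset A^*\times A'^*$ has fibres $Y_\psi$, block triangularity gives
$\rk_U(Y)\geq\sum_\psi\rk_{U_{o,\psi}}(Y_\psi)$ for every $o$. Therefore
$$(\psi,\psi')\longmapsto\sum_op_o\,\pi_o(\psi)\,\pi_{o,\psi}(\psi')$$
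is admissible for $U$. Replace each $\pi_{o,\psi}$ by a closest point of $\cK'$. The
spaces $U_{o,\psi}$ do not depend on $A'$, so on average over $A'$ this moves the
vector by at most $\err(\cA',\cK')$. The new vector has first marginal $\pi$ and, by
convexity, conditionals in $\cK'$. Replacing its marginal by a closest point of $\cK$
moves it by the distance from $\pi$ to $\cK$.
\end{proof}

Put $a=\lceil\sqrt{\log n}\,\rceil$, $\kappa=\lceil2\log\log n\rceil$ and
$y=q^{2a}/2^\kappa$. Let $\cK_0$ be the set of probability vectors with all entries at
most $1/y$.

\begin{lemma}\label{lem:weak}
A symplectic space of dimension $8a\kappa$ has a family $\cA_0$ of $2^\kappa$ frames
of dimension $4a\kappa$ with $\err(\cA_0,\cK_0)\leq2^{-\kappa}$.
\end{lemma}

\begin{proof}
Write the space as an orthogonal sum of $\kappa$ spaces $A_i^0\oplus A_i^1$, with
$A_i^0$ and $A_i^1$ isotropic of dimension $4a$. The frames are
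$A_\sigma=\bigoplus_iA_i^{\sigma_i}$ for $\sigma\in\{0,1\}^\kappa$.

No nonzero vector of a module lies both in a sum of fewer than $q^{2a}$ eigenspaces of
$A_i^0$ and in a sum of fewer than $q^{2a}$ eigenspaces of $A_i^1$. It suffices to
check this in a simple module for $A_i^0\oplus A_i^1$. There the two eigenbases are
related by the Fourier transform of a group of order $q^{4a}$, and the assertion
follows from the inequality
$|{\rm supp}\,x|\,|{\rm supp}\,\hat x|\geq q^{4a}$ of Donoho and Stark \cite{ds}. This
inequality holds over $\F_4$: the translates of $x$ span a space of dimension
$|{\rm supp}\,\hat x|$, and the supports of a basis of translates cover the group.

Let $Y_\sigma\subset A_\sigma^*$ have size at most $y$. We claim that the subspaces
$\rho^{Y_\sigma}$ are linearly independent. Suppose $\sum_\sigma x_\sigma=0$ with
$x_\sigma\in\rho^{Y_\sigma}$. The partial sums over $\sigma_1=0$ and over $\sigma_1=1$
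are equal. They involve at most $2^{\kappa-1}y<q^{2a}$ eigenspaces of $A_1^0$ and of
$A_1^1$ respectively, so both vanish. Repeating with $\sigma_2,\sigma_3,\dots$ shows
that every $x_\sigma$ is zero.

Consequently the numbers $d_\sigma=\max_{|Y|\leq y}\dim(U\cap\rho^Y)/\dim U$, where
$Y\subset A_\sigma^*$, have sum at most $1$. For every $Y\subset A_\sigma^*$,
$$\frac{\rk_U(A_\sigma^*\setminus Y)}{\dim U}+\frac{|Y|}y
=1-\frac{\dim(U\cap\rho^Y)}{\dim U}+\frac{|Y|}y\geq1-d_\sigma .$$
By (E1) and (E2), some vector with entries at most $1/y$ and mass at least
$1-d_\sigma$ is dominated by an admissible vector. It is also dominated by a vector of
$\cK_0$. These two are at distance at most $d_\sigma$.
\end{proof}

\begin{lemma}\label{lem:family}
The space $\Omega$ has a family $\cA$ of $D=S^{o(1)}$ frames, each of cardinality
$e/S^{o(1)}$, with $\err(\cA,\{{\rm uniform}\})=o(1)$.
\end{lemma}

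\begin{proof}
We describe one round, in a space of dimension $2m'$ with $m'\geq4a\kappa$. Take
$s=\lfloor m'/(4a\kappa)\rfloor$ mutually orthogonal non-degenerate subspaces of
dimension $8a\kappa$, and compose their families $\cA_0$. This gives $2^{s\kappa}$
frames $A_1\oplus\dots\oplus A_s$. By Lemma~\ref{lem:chain} the error is at most
$s2^{-\kappa}$, relative to the set of laws of $(\psi_1,\dots,\psi_s)$ in which each
$\psi_i$ has atoms at most $1/y$ given the previous ones.

Use the bases to identify every $A_i$ with $\F_{q^a}^{4\kappa}$. For each
$\F_{q^a}$-line $B$ of this space, form the frame $B\oplus\dots\oplus B$, with the
same $B$ in all summands. Restriction of characters sends admissible vectors to
admissible vectors. Two distinct characters of $\F_{q^a}^{4\kappa}$ agree on a random
$B$ with probability at most $q^{-a}$. So by the leftover hash lemma \cite{ill}, the
restriction to $B$ of a character with atoms at most $1/y$ is, on average over $B$,
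within $\frac12\sqrt{q^a/y}\leq2^{-\kappa}$ of uniform. Apply this to each $\psi_i$
given the previous ones, and add the errors, as is usual for block sources \cite{nz}.
We obtain at most $2^{s\kappa}q^{4a\kappa}$ frames of dimension $sa\geq m'/(8\kappa)$,
with error at most $2s2^{-\kappa}$ relative to the uniform law.

Start from $\Omega$. After choosing a frame $A$, perform the next round in a
complement of $A$ in $A^\perp$, and stop when $m'<4a\kappa$. There are
$O(\kappa\log m)$ rounds, and the values of $s$ add up to at most $m/a$. Recall that
$m\leq\log n$. By Lemma~\ref{lem:chain} the composed family has error at most
$2m2^{-\kappa}=o(1)$. Its frames have cardinality at least $e/q^{4a\kappa}$, and
$$\log D\leq\kappa m/a+O(a\kappa^2\log m\log q)
=O\big(\sqrt{\log n}\,(\log\log n)^4\big)=o(\log S).$$
\end{proof}

\begin{proofof}{Proposition}{\ref{prop:stab}}
Cut $\{1,\dots,L\}$ into groups of $D$ indices, the last group possibly incomplete.
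For each group independently, apply a uniformly random symplectic transformation to
the family $\cA$ of Lemma~\ref{lem:family}. Inside each resulting frame choose $I_j$
uniformly among the additive subgroups of order $e/S$. Symplectic transformations
induce automorphisms of $G$ that fix $Z$, so they do not change the error of $\cA$.

\medskip\noindent{\em Property (i) holds for every such choice.}
Let $I\subset A$, where $A$ is one of the frames, and let $\alpha=\alpha(J)$. Extend
scalars to $\F_4$, which preserves ranks. A right ideal is a space of functions on $G$
stable under right translations. Hence there are subspaces $U_\chi$ of the dual
modules $\rho_\chi^*$ with
$$J\otimes\F_4=\bigoplus_{\chi\neq1}U_\chi\otimes\rho_\chi,\qquad
J\hat I\otimes\F_4=\bigoplus_{\chi\neq1}\ \bigoplus_{\psi\in A^*,\ \psi|_I=1}
U_\chi\otimes\rho_\chi^\psi,$$
where $x^*\otimes x$ stands for the function $g\mapsto x^*(gx)$.

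The group $G_A=A^\perp\times\F_q$ centralizes $I$, so it acts on $G/I$ from the right
and preserves $J\hat I$. By Lemma~\ref{lem:defect}(a), the defect is attained at a set
$Y$ that is a union of cosets $gG_A$. The summands above belong to distinct characters
of $AZ$ acting on the right, so their ranks on $Y$ add up.

Fix $\chi$ and $\psi$. We have $g\rho_\chi^\psi=\rho_\chi^{\psi_g}$, where
$gG_A\mapsto\psi_g$ is a bijection from $G/G_A$ to $A^*$. The space $\rho_\chi^\psi$
has dimension $e/|A|$, so it is a simple module for a complement of $A$ in $A^\perp$.
The elements of $G_A$ therefore span its endomorphism algebra. It follows that a
function in $U_\chi\otimes\rho_\chi^\psi$ vanishes on $gG_A$ exactly when all its
components in $U_\chi$ vanish on $\rho_\chi^{\psi_g}$. This summand thus has rank on
$Y$ equal to
$$\frac e{|A|}\,\rk_{U_\chi}\big(\{\psi_g^{-1}:gI\in Y\}\big)
\geq\frac e{|A|}\dim U_\chi\left(\frac{|Y|}b-d_\chi(A)\right).$$
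Here $d_\chi(A)$ is the distance from the uniform vector to the vectors admissible for
$U_\chi$, and zero summands are omitted. Sum over $\chi$ and over the $|A|/|I|$
characters $\psi$. Since $S\sum_\chi\dim U_\chi=\alpha b$, we get
$$\df(J\hat I)\leq S\sum_\chi d_\chi(A)\dim U_\chi .$$
By Lemma~\ref{lem:family}, the average of this over a complete group of indices is
$o(\alpha b)$. The incomplete group contributes at most $D\alpha b=o(\alpha n)$.

\medskip\noindent{\em Property (ii) holds with probability $1-o(1)$.}
The law of $I=I_j$ is invariant under the symplectic group. Let $X$ be the number of
subgroups of order $3$ in $K\cap I$. Then
$$\esp X=\frac{|K|-1}2\cdot\frac{|I|-1}{e^2-1},\qquad\text{so}\quad
(1/3-o(1))\,p\leq\esp X\leq p/2 .$$
Condition on $v\in I$, where $v\neq0$, and let $v'\notin\{0,\pm v\}$. If
$v'\in\F_qv$, then $v'\in I$ with probability at most $|I|/|A|=S^{-1+o(1)}$. If
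$v'\notin v^\perp$, the probability is $0$. By Witt's theorem the remaining
$e^2/q-q$ vectors are equally likely to lie in $I$, so each does with probability at
most $2q/(eS)$. Summing over $v'\in K$ gives
$$\esp{X(X-1)}\leq\big(qS^{-1+o(1)}+2q/S\big)\esp X\leq\esp X/q^2 .$$
Hence $p/4\leq\prob{X=1}\leq p/2$ and $\prob{X\geq2}\leq p/(2q^2)$.

The groups of indices are independent, and each contributes at most $D$ to either
count in (ii). By Chernoff's inequality, (ii) fails for a given $K$ with probability
at most $3\exp(-cLp/(Dq^2))$, for an absolute constant $c>0$. By \eqref{eq:sizes} this
is at most $\exp(-S^{2-o(1)})$, while there are only $2^{O(\log^2n)}$ subgroups $K$.
\end{proofof}

\section{Comments}\label{sec:comments}
In terms of dimension, Theorem~\ref{th:main} gives $Rn+(2-o(1))\log n$. The
corresponding figures are $Rn+\frac32\log n+O(1)$ for Theorem~\ref{th:known} and
$Rn+\frac12\log n+O(1)$ for \eqref{eq:GV}. The asymptotic rate is unchanged. We have
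not tried to optimize the $o(1)$ term, and the threshold $n_0$ given by the proof is
very large.

The codes obtained are invariant under $G$, but they are not double circulant. The
proof shows that almost every code of the ensemble has a suitable subcode of
codimension at most one. Our way of finding the last parity check requires the list
of light words. So, unlike the construction of \cite{gz}, ours does not come with an
efficient sampling procedure.

The exponent $3/2$ reflects two constraints of the construction. The long blocks
require $|G|\leq n$. A short block must contain the modules $\rho_\chi$, so its size
is at least about $\sqrt{|G|}$. We do not know whether linear codes can achieve a
larger exponent at every relative distance.

\end{document}
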